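# The Exact Price of the Winner's Curse in Mendelian Randomization: Lossless Rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one genome-wide association study (GWAS) is used both to choose instruments and to measure their strength, the selected statistics are no longer normal with the correct mean. We show that normality can be restored exactly, with no loss of power. Take any test of the hypothesis that no variant is associated with the exposure. There is a data-driven genetic score whose association estimate is exactly normal given the selection, and whose confidence interval excludes zero at least as often as the test rejects, at every parameter value. This holds for any number of variants and any linkage disequilibrium. We then determine the largest strength such an instrument can have. Up to a logarithmic term, it is the oracle concentration parameter minus twice the mutual information between the effects and their estimates. Finally, for an arbitrary class of genetic architectures, we prove that valid and shrinking confidence sets for the causal effect exist if and only if the summary data can be distinguished from noise.

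**Keywords:** Mendelian randomization, post-selection inference, data fission, many weak instruments, localization.

**Contents.** I Introduction. II Setup and Notation. III Lossless Instrument Selection. IV The Price of the Winner's Curse. V Inference on the Causal Effect. VI Implementation and Extensions. VII Auxiliary Lemmas. VIII Proofs. References.

## I. Introduction

**I.1. Motivation.** Most methods for summary-data Mendelian randomization (MR) treat the estimated SNP-exposure associations as normal and correctly centered. Selecting instruments from the same data destroys this property. A third sample preserves it, but that sample could otherwise have been pooled with the exposure GWAS.

Ma, Wang and Wu [17] avoid the third sample by adding pseudo associations before selection and then applying Rao-Blackwellization. Their corrected estimates are unbiased but not normal, so each downstream estimator needs a separate analysis. Their limit theory also requires independent SNPs whose average strength dominates the squared selection threshold. This leaves a basic question: can the normal model itself be recovered after selection, and how much information must be given up to recover it?

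**I.2. Our Contributions.** We answer this question in finite samples, under arbitrary known linkage disequilibrium (LD).

First, exact normality costs no power. Every test of the global null is matched, at the same level and at every alternative, by a z-test on a single selected score (Theorems 1 and 2).

Second, we characterize the attainable instrument strengths (Theorem 3). Relative to an oracle who knows the effects, the price of selection is twice a Kullback–Leibler divergence, up to a logarithmic term. In particular, a single instrument competes with every set of $s$ out of $p$ SNPs at a cost of about $2\log(p/s)$ per SNP (Corollary 1).

Third, we obtain a necessary and sufficient condition for informative MR inference over any class of architectures (Theorem 4). Whenever it holds, eight exactly normal instruments suffice.

Our instruments are weighted scores, not lists of SNPs. Our optimality claims concern power, instrument strength and the threshold for informative inference. We do not claim semiparametric efficiency for the causal effect.

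**I.3. Existing Literature.** The closest work is [17], which [15] extends to account for sample structure. Exact normality is available from sample splitting [2, 5] and data fission [14, 22], which set aside a fixed share of the information. Lemma 1 shows that this can be arbitrarily wasteful. Conditioning on less [9] and other randomizations [3] recover power but give non-normal conditional laws; see [21] for a review. Conditional tests and scores [20, 26] use weights that depend on the hypothesized causal effect, so they do not produce summary data that another method can use. Mutual information appears as an upper bound on selection bias in [24]. For unstructured effects, the threshold in Theorem 4 is known from [19, 25].

Our main tool comes from convex geometry. Theorem 1 is a needle decomposition in the tradition of [16], built by a discrete form of Eldan's stochastic localization [8]. The idea of steering that process to hold a constraint fixed is due to Lee and Vempala [13] and Klartag [12], and the latter also obtains Gaussian components of low rank. We give a self-contained proof of the version we need. To our knowledge, its statistical consequences are new.

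## II. Setup and Notation

We observe estimated SNP-exposure and SNP-outcome associations $\hat\gamma,\hat\Gamma\in\mathbb R^p$.

**Assumption 1.** *The vectors $\hat\gamma\sim\mathcal N(\gamma,\Sigma_X)$ and $\hat\Gamma\sim\mathcal N(\Gamma,\Sigma_Y)$ are independent. The covariance matrices are known and positive definite, and $c_1\Sigma_X^{-1}\preceq\Sigma_Y^{-1}\preceq c_2\Sigma_X^{-1}$ for constants $0<c_1<c_2$.* ■

The last condition says that the two studies have comparable precision. It does not restrict the strength of LD.

**Assumption 2.** *$\Gamma=\beta\gamma$, where $\beta$ is the causal effect.* ■

Write $X=\Sigma_X^{-1/2}\hat\gamma\sim\mathcal N(\mu,I)$. Then $\|\mu\|^2=\gamma'\Sigma_X^{-1}\gamma$ is the concentration parameter of the best possible score. To let selection use several traits, we also allow $X$ to be a $p\times d$ matrix of independent unit-variance normal entries with mean $M$. Probabilities are indexed by $\mu$ or $M$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\phi_p$ for the standard normal density on $\mathbb R^p$, $\Phi$ for the standard normal distribution function, and $\Lambda^+$ for a pseudoinverse.

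**Definition 1.** *An exact reduction of size $r$ is a randomized map from $X$ to $(Z,W,U)$, with $W\in\mathbb R^{p\times r}$ and $U\in\mathbb R^{r\times d}$, such that for every $M$ the entries of $U-W'M$ are independent standard normal given $(Z,W)$. If $d=r=1$, we call it an exact instrument, and we write*
$$\theta=W'\mu,\qquad K(\mu)=\mathbb E_\mu[\theta^2].$$ ■

Here $W$ holds the selected weights, $Z$ records whatever else was seen during selection, and $K(\mu)$ is the expected strength.

An exact instrument removes the winner's curse completely. Let $w=\Sigma_X^{-1/2}W$, $V=w'\hat\Gamma$ and $\sigma^2=w'\Sigma_Yw$. Under Assumptions 1 and 2, given the selection,
$$\begin{bmatrix}V\\U\end{bmatrix}\sim\mathcal N\left(\begin{bmatrix}\beta\theta\\\theta\end{bmatrix},\begin{bmatrix}\sigma^2&0\\0&1\end{bmatrix}\right).\tag{1}$$
This is the model for one prespecified instrument. In particular, $(V-\beta U)/\sqrt{\sigma^2+\beta^2}$ is exactly standard normal. Our constructions have $\|W\|\le1$, so $\sigma^2\le1/c_1$. Hence $V/U-\beta=O_p(1/|\theta|)$ whenever $|\theta|$ diverges.

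**Example 1 (Sample splitting).** Let $\zeta\sim\mathcal N(0,I)$, $\eta>0$, $Z=X+\eta\zeta$ and $t=1/(1+\eta^2)$. Any unit vector $v(Z)$ gives the exact instrument
$$W=\sqrt{1-t}\,v(Z),\qquad U=W'(X-\zeta/\eta).$$
This uses the initial estimator of [17]. It is equivalent to a three-sample design that spends a fraction $t$ of the exposure data on selection. ■

## III. Lossless Instrument Selection

Our first result says that selection can be carried out without changing the conditional null expectation of any one statistic of our choice.

**Theorem 1.** *Let $F:\mathbb R^{p\times d}\to\mathbb R$ be measurable with $\mathbb E_0|F(X)|<\infty$. There is an exact reduction of size $d$ such that $X=Z+WU$, $WW'\preceq I$, and*
$$\mathbb E_0[F(X)\mid Z,W]=\mathbb E_0[F(X)]\quad\text{almost surely.}\tag{2}$$ ■

The construction reveals the data through many very noisy linear measurements. Each is taken in a direction along which the conditional null expectation of $F$ has zero derivative. Such a direction exists until only $d$ directions remain unrevealed, and these form the instruments. The measurements thus learn where the signal lies, while leaving in $U$ the evidence that a signal exists.

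Taking $F$ to be a test gives the following.

**Theorem 2.** *Let $d=1$, and let $\psi:\mathbb R^p\to[0,1]$ be any test with $\mathbb E_0\psi=\alpha\in(0,1)$. There is an exact instrument, together with functions $-\infty\le a<b\le\infty$ of $(Z,W)$, such that $\mathcal I=[U-b,\,U-a]$ satisfies*
$$\mathbb P_\mu[\theta\in\mathcal I\mid Z,W]=1-\alpha\quad\text{and}\quad\mathbb P_\mu[0\notin\mathcal I]\ge\mathbb E_\mu\psi\qquad\text{for every }\mu\in\mathbb R^p.$$
*If $\psi$ is the indicator of the complement of a convex set, then almost surely $0\notin\mathcal I$ if and only if $\psi$ rejects.* ■

The theorem cannot be improved, because any valid interval for a selected contrast itself defines a level-$\alpha$ test of $\mu=0$. It covers the chi-squared test, the smallest p-value, higher criticism, and tests produced by arbitrary algorithms. It may be compared with Scheffé's intervals, which match only the chi-squared test and are widened by a factor of order $\sqrt p$. The interval $\mathcal I$ uses unadjusted normal quantiles, although its two tail probabilities may differ.

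## IV. The Price of the Winner's Curse

An oracle would take $W=\mu/\|\mu\|$ and obtain strength $\|\mu\|^2$. We now determine how much of this survives selection. For a probability density $q$ on $\mathbb R^p$, define
$$R_q(\mu)=\mathrm{KL}\big(\mathcal N(\mu,I)\,\|\,q\big).$$

**Theorem 3.** *(i) For every density $q$ there is an exact instrument with $\|W\|\le1$ and*
$$K(\mu)\ge\|\mu\|^2-2R_q(\mu)\qquad\text{for all }\mu.$$

*(ii) For every exact instrument there is a density $q$ with*
$$K(\mu)-2\log(2+K(\mu))\le\|\mu\|^2-2R_q(\mu)\qquad\text{for all }\mu.$$

*(iii) Let $\mu$ be drawn from a distribution $\Pi$ with finite second moment. Let $\mathrm I(\mu;X)$ denote mutual information, and set*
$$\mathcal D=\mathbb E\|\mu\|^2-2\,\mathrm I(\mu;X).$$
*Some exact instrument has $\mathbb E[\theta^2]\ge\mathcal D$. Conversely, for every exact reduction of size $r$, the total strength $\bar K=\mathbb E\|W'\mu\|^2$ satisfies*
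$$\bar K-r\log(1+\bar K/r)\le\mathcal D.$$ ■

The converses cover every randomization scheme that satisfies Definition 1. The choice of $q$ or $\Pi$ affects only strength, since (1) holds for every $\gamma$.

For a nonempty set $S$ of $s$ SNPs, define the average strength $\kappa_S=\gamma_S'\{(\Sigma_X)_{SS}\}^{-1}\gamma_S/s$. For independent SNPs, this is the measure used in [17].

**Corollary 1.** *There is an exact instrument, depending on $\Sigma_X$ but on no tuning parameter, such that for every $\gamma$,*
$$K(\mu)\ge\max_{S\ne\emptyset}\Big\{s\kappa_S-2s\log\frac{2ep}{s}-(s+4)\log(2+\kappa_S)\Big\}.$$ ■

The maximum includes every set that thresholding, clumping or fine mapping could return. If $\kappa_S/\log p\to\infty$, the relative loss against $S$ vanishes.

The next lemma compares these bounds with sample splitting.

**Lemma 1.** *(i) If $\Pi=\mathcal N(0,\kappa I)$, then $\mathcal D=p\{\kappa-\log(1+\kappa)\}$. Every instrument of Example 1 has $\mathbb E[\theta^2]\le p(\sqrt{1+\kappa}-1)^2+\kappa$.*

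*(ii) There are two sequences of distributions $\Pi_1,\Pi_2$, indexed by $p\to\infty$, and one sequence of exact instruments with $|\theta|\to\infty$ in probability under both. For every sequence of instruments of Example 1 and every $\varepsilon>0$, however, $\min_{\ell=1,2}\mathbb P_{\Pi_\ell}[|\theta|>\varepsilon]\to0$.* ■

In part (i), when $\kappa\to0$ and $p\kappa\to\infty$, even the best split loses half of the attainable strength. In part (ii), every split loses all of it under one of the two architectures.

## V. Inference on the Causal Effect

We now let selection use both GWAS. Consider a sequence of models indexed by $n$, in which $p$, $\Sigma_X$ and $\Sigma_Y$ may vary. Let $\Theta_n\subset[-B,B]\times\mathbb R^p$ be any set of pairs $(\beta,\gamma)$, with $B$, $c_1$ and $c_2$ fixed. A confidence set is *valid* if it covers $\beta$ with probability at least $1-\alpha$ for all $(\beta,\gamma)\in\mathbb R\times\mathbb R^p$.

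**Theorem 4.** *Under Assumptions 1 and 2, the following are equivalent.*

*(a) There are tests $\psi_n(\hat\gamma,\hat\Gamma)$ whose rejection probability tends to zero at $\gamma=0$ and to one uniformly on $\Theta_n$.*

*(b) For every $\alpha\in(0,1)$, there are valid confidence sets that are bounded with probability tending to one uniformly on $\Theta_n$.*

*(c) One can select eight weight vectors $w_i$ and produce statistics that, for every $(\beta,\gamma)$ and given the selection, are independent with*
$$U_i\sim\mathcal N(w_i'\gamma,1),\qquad V_i\sim\mathcal N(w_i'\Gamma,\sigma_i^2),$$
*where the $\sigma_i$ are known. Moreover, for every $\alpha\in(0,1)$, the Anderson–Rubin set [1]*
$$\mathcal C=\Big\{b:\ \sum_{i=1}^8\frac{(V_i-bU_i)^2}{\sigma_i^2+b^2}\le\chi^2_{8,1-\alpha}\Big\}$$
*has coverage exactly $1-\alpha$, and $\sup_{b\in\mathcal C}|b-\beta|\to0$ in probability uniformly on $\Theta_n$, with $\sup\emptyset=0$.* ■

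Every signal detection theorem therefore yields a theorem about MR. The chi-squared test recovers the condition $\|\mu\|^2/\sqrt p\to\infty$ of [19, 25].

For a sparse example, take independent SNPs of which $p^{1-\vartheta}$ have standardized effect $\sqrt{2\varrho\log p}$, with $1/2<\vartheta\le3/4$, and the rest have none. Detection is possible when $\varrho>\vartheta-1/2$ [6, 11], so (c) holds. Here $\|\mu\|^2/\sqrt p\to0$, and the strength condition of [17] fails for thresholds of order $\sqrt{\log p}$.

## VI. Implementation and Extensions

**VI.1. A Finite Algorithm.** Theorem 1 involves a limit, but exact normality already holds before the limit is taken. We state the finite procedure for a working prior $\Pi$ and a step size $\delta>0$.

**Algorithm 1.** Set $z=0$ and $\Lambda=I$. While $\operatorname{rank}\Lambda\ge2$, repeat the following steps.

1. Compute the mean $m$ of the distribution proportional to $\exp\{\mu'z-\mu'(I-\Lambda)\mu/2\}\,\Pi(d\mu)$.
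2. Choose a unit vector $e\in\operatorname{range}\Lambda$ with $e'm=0$. Set $u=\min\{\delta,1/(e'\Lambda^+e)\}^{1/2}\,e$.
3. Draw a pseudo association $\zeta\sim\mathcal N(0,1)$, and set $\xi=u'\Lambda^+(X-z)+(1-u'\Lambda^+u)^{1/2}\zeta$.
4. Replace $z$ by $z+u\xi$ and $\Lambda$ by $\Lambda-uu'$.

On exit, write $\Lambda=WW'$. Return $Z=z$, $W$ and $U=W'(X-z)/\|W\|^2$.

**Theorem 5.** *Suppose $\Pi$ has a finite fourth moment. Algorithm 1 stops within $p+p/\delta$ steps and returns an exact instrument. If $\mu\sim\Pi$, then*
$$\mathbb E[\theta^2]\ge\mathcal D-\frac\delta2\,\mathbb E\|\mu\|^4.$$ ■

Step 1 has a closed form for finite Gaussian mixtures, such as a prior with one causal variant in an LD cluster. For general priors it can be expensive.

**VI.2. Several Instruments and Screening.** Methods that are robust to pleiotropy need many instruments. Suppose the SNPs form independent clusters, as in [17], and apply an exact reduction to the exposure data of each cluster. Given all selections, the resulting exposure and outcome statistics are independent normal variables with known variances. This requires no restriction on $\Gamma$, and a cluster of valid SNPs yields a valid instrument. Finite-sample guarantees proved in the normal model without selection therefore apply conditionally, whenever their other hypotheses hold.

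One may also wish to discard irrelevant clusters. The next lemma, applied to each cluster's statistic, does so while preserving normality. It uses the method of mixtures [23].

**Lemma 2.** *Let $p=d=1$ and $\alpha\in(0,1)$. There is an exact instrument with $\mathbb P_0[W\ne0]\le\alpha$ and*
$$K(\mu)\ge\mu^2-2\log(1/\alpha)-2\log(2+\mu^2)-4\qquad\text{for all }\mu.$$
*Conversely, every exact instrument with $\mathbb P_0[W\ne0]\le\alpha$ satisfies*
$$K(\mu)\le\mu^2-2\,\mathbb P_\mu[W\ne0]\log(1/\alpha)+2\log2.$$ ■

## VII. Auxiliary Lemmas

**Lemma 3.** *Let $U$ be a standard normal matrix independent of $(Z,W)$, and suppose $X=Z+WU$ is standard normal. Then the conditional distribution of $(Z,W,U)$ given $X$ is an exact reduction.* ■

**Lemma 4.** *Let $\Lambda\succeq0$, $u\in\operatorname{range}\Lambda$ and $u'\Lambda^+u\le1$. Then $\Lambda-uu'\succeq0$. Its rank is $\operatorname{rank}\Lambda-1$ if $u'\Lambda^+u=1$, and $\operatorname{rank}\Lambda$ otherwise.* ■

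**Lemma 5.** *Let $\psi$ be a test with $\mathbb E_0\psi=\alpha\in(0,1)$. The reduction of Theorem 1 with $F=\psi$ satisfies*
$$\mathbb P_M\big[\|W'M\|\le\Phi^{-1}(1-\alpha)\big]\le2(1-\mathbb E_M\psi)\qquad\text{for every }M.$$ ■

**Lemma 6.** *Let $Y$ be a scalar random variable with mean zero and finite fourth moment, independent of $\zeta\sim\mathcal N(0,1)$. The Kullback–Leibler divergence of the law of $Y+\zeta$ from $\mathcal N(0,1)$ is at most $\mathbb E[Y^4]/4$.* ■

The last lemma is Birnbaum's complete class theorem [4]; see also [18].

**Lemma 7.** *For every test $\psi$ of $\mu=0$ based on $X\sim\mathcal N(\mu,I)$, there is a closed convex set $A$ such that $\mathbb P_0[X\notin A]\le\mathbb E_0\psi$ and $\mathbb P_\mu[X\notin A]\ge\mathbb E_\mu\psi$ for all $\mu\ne0$.* ■

## VIII. Proofs

**VIII.1. Proof of Theorem 1.**

PROOF. By Lemma 3, it suffices to construct the joint law under $M=0$.

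*Step 1: a finite decomposition.* Suppose first that $F$ is smooth with compact support, and let $L$ be the Lipschitz constant of $\nabla F$. Let $\mathcal N(z,\Lambda)$ denote the law of $z$ plus a matrix with $d$ independent $\mathcal N(0,\Lambda)$ columns. Define
$$h(z,\Lambda)=\int F\,d\mathcal N(z,\Lambda),\qquad D(z,\Lambda)=\int\nabla F\,d\mathcal N(z,\Lambda)\in\mathbb R^{p\times d}.$$

Fix $\delta>0$ and start from $(z,\Lambda)=(0,I)$. While $\operatorname{rank}\Lambda>d$, there is a unit vector $e\in\operatorname{range}\Lambda$ with $e'D(z,\Lambda)=0$. It can be chosen measurably by the Gram–Schmidt procedure. Put
$$s=\min\{\delta,\,1/(e'\Lambda^+e)\},\qquad u=\sqrt s\,e.$$
Draw a fresh $\xi\sim\mathcal N(0,I_d)$ and move to $(z+u\xi',\,\Lambda-uu')$.

By Lemma 4, the matrices stay positive semidefinite, and each step lowers the trace by $\delta$ or the rank by one. There are thus at most $p+p/\delta$ steps, and the values of $s$ sum to at most $p$. Write the final state as $(Z,WW')$ with $W\in\mathbb R^{p\times d}$. Draw an independent standard normal $U$ and set $X=Z+WU$.

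At every step, averaging $\mathcal N(z+u\xi',\Lambda-uu')$ over $\xi$ gives $\mathcal N(z,\Lambda)$. Hence $X$ is standard normal. For the same reason, the successive values of $h$ form a martingale that starts at $\mathbb E[F(X)]$ and ends at $\mathbb E[F(X)\mid Z,W]$.

*Step 2: the martingale barely moves.* Condition on the past at one step. Let $R\sim\mathcal N(0,\Lambda-uu')$ and $\tilde\xi\sim\mathcal N(0,I_d)$ be independent of each other and of $\xi$. Put $Y=z+R+u\tilde\xi'$, so that $Y\sim\mathcal N(z,\Lambda)$. The increment of $h$ is
$$\Delta=\mathbb E\big[F(Y+u(\xi-\tilde\xi)')-F(Y)\,\big|\,\xi\big].$$
The linear term of its Taylor expansion is
$$u'D(z,\Lambda)\xi-\mathbb E[u'\nabla F(Y)\tilde\xi].$$
The first part vanishes by the choice of $e$. Since $\tilde\xi$ is centered and independent of $R$, the second part has absolute value
$$\big|\mathbb E[u'\{\nabla F(Y)-\nabla F(z+R)\}\tilde\xi]\big|\le Lsd.$$
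The Taylor remainder is at most $Ls(\|\xi\|^2+d)/2$. Therefore $|\Delta|\le Ls(\|\xi\|^2+3d)/2$, and $\mathbb E[\Delta^2]\le5L^2d^2s^2$. Summing the orthogonal increments and using $\sum s^2\le p\delta$ gives
$$\mathbb E\Big[\big(\mathbb E[F(X)\mid Z,W]-\mathbb E[F(X)]\big)^2\Big]\le5L^2d^2p\,\delta.\tag{3}$$

*Step 3: passing to the limit.* Let $F$ be integrable. Choose smooth compactly supported $F_n$ with $\mathbb E_0|F_n-F|\le1/n$. Apply the construction to $F_n$, with $\delta$ so small that the right side of (3) is at most $n^{-2}$. This gives $X_n=Z_n+W_nU$ with
$$\mathbb E\big|\mathbb E[F(X_n)\mid Z_n,W_n]-\mathbb E_0F\big|\le3/n.\tag{4}$$
Since $W_nW_n'\preceq I$ and $\mathbb E\|Z_n\|^2\le pd$, a subsequence of $(Z_n,W_n)$ converges in distribution to some $(Z,W)$ with $WW'\preceq I$. Take $U$ independent of $(Z,W)$. By continuous mapping, $X=Z+WU$ is standard normal.

Let $g$ be continuous with $|g|\le1$. For fixed $m$, along the subsequence,
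$$\mathbb E[F_m(X_n)g(Z_n,W_n)]\to\mathbb E[F_m(X)g(Z,W)].$$
Both $X_n$ and $X$ are standard normal, so replacing $F_m$ by $F$ changes each side by at most $1/m$. The convergence therefore also holds for $F$. Together with (4), this yields
$$\mathbb E[\{F(X)-\mathbb E_0F\}\,g(Z,W)]=0$$
for every such $g$, which is (2). ■

The joint laws under different $M$ are mutually absolutely continuous. Consequently, (2) says that under every $\mathbb P_M$, almost surely, the function $u\mapsto F(Z+Wu)$ has standard normal mean $\mathbb E_0F$. We use this form below.

**VIII.2. Proof of Theorem 2.**

PROOF. Take $A$ from Lemma 7. Power functions are continuous, so letting $\mu\to0$ shows that $\mathbb P_0[X\notin A]=\alpha$. If $\psi$ already has a convex acceptance region, let $A$ be its closure, which differs from it by a null set.

Apply Theorem 1 to $F=\mathbf 1_A$. The set $\{u:Z+Wu\in A\}$ is closed and convex, so it is an interval with endpoints $a$ and $b$. By (2), $\Phi(b)-\Phi(a)=1-\alpha$. The endpoints are measurable, being the infimum and supremum of the rational points of this set.

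Now $\theta\in\mathcal I$ if and only if $a\le U-\theta\le b$, which has conditional probability $1-\alpha$. Also, $0\in\mathcal I$ if and only if $X=Z+WU\in A$. ■

**VIII.3. Proof of Theorem 3.**

PROOF. We use the identity
$$2\,\mathbb E_\mu\log\frac{q(X)}{\phi_p(X)}=\|\mu\|^2-2R_q(\mu).\tag{5}$$
For any exact reduction, data processing and the chain rule also give
$$\tfrac12\|\mu\|^2\ge\mathrm{KL}\big(\mathbb P_\mu^{(Z,W)}\,\|\,\mathbb P_0^{(Z,W)}\big)+\tfrac12\mathbb E_\mu\|W'\mu\|^2.\tag{6}$$
In particular, all strengths below are finite.

*Part (i).* Apply Theorem 1 to $F=q/\phi_p$. The claim is trivial where $R_q(\mu)=\infty$. Given $(Z,W)$, the function $u\mapsto F(Z+Wu)\phi_1(u)$ is a probability density. The divergence of $\mathcal N(\theta,1)$ from it is nonnegative, which means that
$$\mathbb E_\mu[\log F(X)\mid Z,W]\le\theta^2/2.$$
Take expectations and use (5).

*Part (ii).* Let $g(u)=1/\{\pi(1+u^2)\phi_1(u)\}$ and $F(x)=\mathbb E[g(U)\mid X=x]$. Since $U$ is standard normal under $\mu=0$, the function $q=F\phi_p$ is a density. We have $\mathbb E_\mu[U^2]=1+K(\mu)$. Two applications of Jensen's inequality give
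$$2\,\mathbb E_\mu\log F(X)\ge2\,\mathbb E_\mu\log g(U)\ge1+K(\mu)+\log(2/\pi)-2\log(2+K(\mu)).$$
Since $1+\log(2/\pi)>0$, the claim follows from (5).

*Part (iii).* Let $f$ be the marginal density of $X$. Then $\int R_f\,d\Pi=\mathrm I(\mu;X)$, so part (i) with $q=f$ gives the first claim. Integrating (5) shows that $\mathcal D=2\,\mathrm{KL}(f\|\phi_p)$.

For the converse, the marginal law of $U$ has $\mathbb E\|U\|^2=r+\bar K$. Its entropy is therefore at most $\frac r2\log\{2\pi e(1+\bar K/r)\}$. Its divergence from $\mathcal N(0,I_r)$ is then at least $\{\bar K-r\log(1+\bar K/r)\}/2$. By data processing, this divergence is at most $\mathcal D/2$. ■

**VIII.4. Proof of Corollary 1.**

PROOF. Let $P_S$ be the projection onto the columns of $\Sigma_X^{1/2}$ indexed by $S$. Then $\|P_S\mu\|^2=s\kappa_S$. Let $q$ be the normalized mixture of the laws $\mathcal N(0,I+nP_S)$ over $S\neq\emptyset$ and $n\ge1$, with weights $\{2^s\binom ps n(n+1)\}^{-1}$. These weights sum to less than one, so for each $S$ and $n$,
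$$2R_q(\mu)\le\|\mu\|^2-s\kappa_S+\frac{s(\kappa_S-n)}{1+n}+s\log(1+n)+2\log\Big\{2^s\binom ps n(n+1)\Big\}.$$
Choose $n=\lfloor\kappa_S\rfloor+1$, use $\binom ps\le(ep/s)^s$, and apply Theorem 3(i). ■

**VIII.5. Proof of Lemma 1.**

PROOF. *Part (i).* The value of $\mathcal D$ follows from $\mathrm I(\mu;X)=\frac p2\log(1+\kappa)$. Given $Z$, the vector $\mu$ has mean $t\kappa Z/(1+t\kappa)$ and covariance $\kappa I/(1+t\kappa)$. Hence
$$\mathbb E[\theta^2]\le(1-t)\,\frac{pt\kappa^2+\kappa}{1+t\kappa}.\tag{7}$$
The function $(1-t)t\kappa^2/(1+t\kappa)$ has maximum $(\sqrt{1+\kappa}-1)^2$.

*Part (ii).* Put $a=(\log p)^{1/8}$ and $\lambda=\sqrt{2\log p}=\sqrt2a^4$. Let $\Pi_1=\mathcal N(0,\kappa I)$ with $p\kappa^2=a$. Under $\Pi_2$, one uniformly chosen coordinate $J$ equals $\lambda+a$ and the others vanish.

Reject if $\|X\|^2>p+a^{1/4}\sqrt p$ or $\max_jX_j>\lambda$. This test has size tending to zero and power tending to one under both distributions. Lemma 5 gives the first claim.

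For the second claim, suppose first that $1-t\le a^{-2}$. Then (7) gives $\mathbb E_{\Pi_1}[\theta^2]\le(a+\kappa)/a^2\to0$.

Suppose next that $1-t>a^{-2}$, and work under $\Pi_2$. Given $J$, the vector $\sqrt tZ$ has identity covariance, and its $J$th coordinate has mean at most $\lambda+a-a^2/\sqrt2$. With probability tending to one, this coordinate lies below $\lambda-1$, while more than $(\log p)^2$ other coordinates lie above $\lambda-1$.

The posterior probability of $J=j$ increases with $Z_j$. Thus any list of at most $(\log p)^2$ indices based on $Z$ misses $J$ with probability tending to one. One such list is $\{j:|v_j(Z)|\ge1/\log p\}$. When it misses $J$, we have $|\theta|\le(\lambda+a)/\log p\to0$. ■

**VIII.6. Proof of Theorem 4.**

PROOF. Clearly (c) implies (b).

*From (b) to (a).* This step follows [7]. At $\gamma=0$ the law of the data does not depend on $\beta$, so a valid set contains each integer with probability at least $1-\alpha$. By Fatou's lemma, it contains infinitely many integers with probability at least $1-\alpha$. Reject when it contains only finitely many. This test has level $\alpha$, and its power tends to one uniformly on $\Theta_n$. Letting $\alpha$ decrease slowly with $n$ gives (a).

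*From (a) to (c).* Define the positive semidefinite matrices
$$D_1=\frac{c_2\Sigma_X^{-1}-\Sigma_Y^{-1}}{c_2-c_1},\qquad D_2=\frac{\Sigma_Y^{-1}-c_1\Sigma_X^{-1}}{c_2-c_1}.$$
They satisfy $D_1+D_2=\Sigma_X^{-1}$ and $c_1D_1+c_2D_2=\Sigma_Y^{-1}$.

Let $A$ stack $D_1^{1/2}$ above $D_2^{1/2}$. Then $A'A=\Sigma_X^{-1}$, so $A\Sigma_XA'$ is an orthogonal projection. Adding independent $\mathcal N(0,I-A\Sigma_XA')$ noise to $A\hat\gamma$ gives an $\mathcal N(A\gamma,I)$ vector, and multiplying this vector by $\Sigma_XA'$ returns $\hat\gamma$. Treat $\hat\Gamma$ in the same way, using $c_1D_1$ and $c_2D_2$. We obtain a $p\times4$ matrix $X$ that determines the data and has independent unit-variance entries with mean
$$M=\big(D_1^{1/2}\gamma,\ \sqrt{c_1}D_1^{1/2}\Gamma,\ D_2^{1/2}\gamma,\ \sqrt{c_2}D_2^{1/2}\Gamma\big).$$

Apply Theorem 1 with $d=4$ and $F=\psi_n$. Let $w_1,\dots,w_8$ be the columns of $D_1^{1/2}W$ and $D_2^{1/2}W$. The first and third columns of $U$ supply the $U_i$. The second and fourth, divided by $\sqrt{c_1}$ and $\sqrt{c_2}$, supply the $V_i$. These statistics have the stated law with $\sigma_i^2\in\{1/c_1,1/c_2\}$. At $b=\beta$, the sum defining $\mathcal C$ is conditionally $\chi^2_8$, so coverage is exact.

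Let $\theta=(w_i'\gamma)_{i\le8}$. The sizes of the tests tend to zero, and they are eventually positive because the power is. Lemma 5 therefore shows that $\|W'M\|\to\infty$ in probability, uniformly on $\Theta_n$. The same holds for $\|\theta\|$, since $\|W'M\|^2\le(1+c_2B^2)\|\theta\|^2$.

For $b\in\mathcal C$, the triangle and Cauchy–Schwarz inequalities give
$$\frac{|b-\beta|\,\|\theta\|}{\sqrt{1/c_1+b^2}}\le\sqrt{\chi^2_{8,1-\alpha}}+\|U-W'M\|.$$
The last norm is the square root of a $\chi^2_{16}$ variable and does not depend on $b$. Since $\sqrt{1/c_1+b^2}\le c_1^{-1/2}+B+|b-\beta|$, the conclusion follows. ■

**VIII.7. Proof of Theorem 5.**

PROOF. The bound on the number of steps follows as in Section VIII.1. By Lemma 4, the final rank is exactly one.

We claim that, for every $\mu$, given the past measurements, $X-z\sim\mathcal N(\Lambda\mu,\Lambda)$. This holds at the start. If it holds before a step, then $\xi\sim\mathcal N(u'\mu,1)$, and $\xi$ is jointly normal with $X-z$, with covariance $u$. Thus $X-z-u\xi$ is independent of $\xi$ and has law $\mathcal N((\Lambda-uu')\mu,\Lambda-uu')$. This proves the claim, and at termination it gives $U\sim\mathcal N(\theta,1)$.

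Now let $\mu\sim\Pi$. The likelihood of the past measurements is proportional to $\exp\{\mu'z-\mu'(I-\Lambda)\mu/2\}$. Hence $m$ is the posterior mean, and $u'\mu$ has posterior mean zero.

The measurements $\xi_k$ and the final $U$ together determine $X$. Apply the chain rule to their divergence from the null law. Lemma 6 bounds the contribution of each $\xi_k$, and convexity bounds that of $U$. This gives
$$\frac{\mathcal D}2\le\frac14\,\mathbb E\sum_k(u_k'\mu)^4+\frac12\,\mathbb E[\theta^2].$$
Finally, $\|u_k\|^2\le\delta$ and $\sum_ku_ku_k'\preceq I$ imply $\sum_k(u_k'\mu)^4\le\delta\|\mu\|^4$. ■

**VIII.8. Proof of Lemma 2.**

PROOF. Add an independent Brownian bridge to $tX$. This gives a Brownian motion $B_t$ on $[0,1]$ with drift $\mu$ and $B_1=X$. With $\nu$ the standard Cauchy law, define
$$L_t=\int e^{aB_t-a^2t/2}\,\nu(da),\qquad\tau=\inf\{t:L_t\ge1/\alpha\}\wedge1.$$
Set $Z=B_\tau$ and $W=\sqrt{1-\tau}$. Let $U=(X-B_\tau)/W$ if $\tau<1$, and let $U$ be fresh standard normal noise otherwise. By the strong Markov property, this is an exact instrument. Under $\mu=0$, the process $L_t$ is a continuous nonnegative martingale starting at one, so $\mathbb P_0[W\ne0]\le\alpha$.

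Restrict the integral defining $L_\tau$ to $[\mu-1,\mu+1]$, whose $\nu$-measure is at least $1/\{\pi(2+\mu^2)\}$. Jensen's inequality and $\mathbb E_\mu B_\tau=\mu\,\mathbb E_\mu\tau$ give
$$\log(1/\alpha)\ge\mathbb E_\mu\log L_\tau\ge\tfrac12(\mu^2-1)\,\mathbb E_\mu\tau-\log\{\pi(2+\mu^2)\}.$$
The lower bound follows, because $K(\mu)=\mu^2(1-\mathbb E_\mu\tau)$ and $1+2\log\pi<4$.

For the converse, apply data processing to the event $\{W\ne0\}$. The divergence in (6) is then at least $\mathbb P_\mu[W\ne0]\log(1/\alpha)-\log2$. ■

**VIII.9. Proofs of Lemmas 3–6.**

PROOF OF LEMMA 3. Under $M$, the joint law of $(Z,W,U)$ has density
$$\exp\{\langle M,Z\rangle+\langle W'M,U\rangle-\|M\|^2/2\}$$
with respect to its null law. Given $(Z,W)$, this shifts the mean of $U$ to $W'M$. ■

PROOF OF LEMMA 4. Put $y=(\Lambda^+)^{1/2}u$, which lies in the range of $\Lambda$ and has $\|y\|^2=u'\Lambda^+u$. Both claims follow from $\Lambda-uu'=\Lambda^{1/2}(I-yy')\Lambda^{1/2}$. ■

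PROOF OF LEMMA 5. Given $(Z,W)$, the test $u\mapsto\psi(Z+Wu)$ has size $\alpha$. By the Neyman–Pearson lemma, its power is at most $\Phi(\|W'M\|-\Phi^{-1}(1-\alpha))$. On the event in the lemma, it therefore accepts with conditional probability at least $1/2$. Take expectations. ■

PROOF OF LEMMA 6. Let $V_t=\mathbb V[Y\mid\sqrt tY+\zeta]$ and $v(t)=\mathbb E[V_t]$. We use the following facts from [10]: $v$ is continuous on $[0,1]$, $v'(t)=-\mathbb E[V_t^2]$ for $t>0$, and $\mathrm I(Y;Y+\zeta)=\frac12\int_0^1v(t)\,dt$. By Jensen's inequality, $\mathbb E[V_t^2]\le\mathbb E[Y^4]$, so $v(t)\ge\mathbb E[Y^2]-t\,\mathbb E[Y^4]$. The divergence equals $\mathbb E[Y^2]/2-\mathrm I(Y;Y+\zeta)$, which is at most $\mathbb E[Y^4]/4$. ■
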